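# An exact finite description of the spectrum of the equimodular set of a tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equimodular set of a complex tensor consists of all tensors with the same diagonal entries and the same off-diagonal moduli. Its spectrum is known to contain the boundary of the minimal Geršgorin set and to be contained in that set. For every order $m\ge2$ and dimension $n\ge2$, we determine this spectrum exactly, as a finite intersection of finite unions of sets of minimal Geršgorin type. The intersection is indexed by the vertices of the Newton polytope of the resultant, and no index can be dropped. We also count the eigenvalues enclosed by a Jordan curve that avoids this spectrum and the diagonal entries. If $m\ge3$ and the moduli of the entries are symmetric, the spectrum is the whole minimal Geršgorin set. For general tensors of order three, the permutation formula known for matrices fails, and membership in the spectrum is NP-hard.

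## 1. Introduction

Fix $m,n\ge2$, and put $d=m-1$ and $N=\{1,\ldots,n\}$. For a tensor $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb C^{[m,n]}$ of order $m$ and dimension $n$, write $a_i=a_{i\cdots i}$ and
$$(\mathcal Ax^{d})_i=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[d]})_i=x_i^{d}.$$
The spectrum $\sigma(\mathcal A)$ is the set of $z\in\mathbb C$ for which $\mathcal Ax^{d}=zx^{[d]}$ has a solution $x\ne0$.

Qi [16] extended Geršgorin's theorem to tensors. Li and Li [13] intersected the resulting sets over all positive scalings, which gives the minimal Geršgorin set
$$\Gamma^R(\mathcal A)=\bigcap_{x>0}\bigcup_{i\in N}\Big\{z:\ |z-a_i|x_i^d\le\sum_{(i_2,\ldots,i_m)\ne(i,\ldots,i)}|a_{ii_2\cdots i_m}|x_{i_2}\cdots x_{i_m}\Big\}.$$
The *equimodular set* $\Omega(\mathcal A)$ consists of all tensors $\mathcal Q$ with the same diagonal as $\mathcal A$ and with $|q_{i_1\cdots i_m}|=|a_{i_1\cdots i_m}|$ off the diagonal. No symmetry is imposed on $\mathcal Q$. Replacing this equality by $\le$ gives the extended equimodular set $\hat\Omega(\mathcal A)$. The spectrum of a set of tensors is the union of their spectra.

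**Theorem 1.1** ([13]). *For every $\mathcal A\in\mathbb C^{[m,n]}$,*
$$\partial\Gamma^R(\mathcal A)\subseteq\sigma(\Omega(\mathcal A))\subseteq\sigma(\hat\Omega(\mathcal A))=\Gamma^R(\mathcal A).$$

This extends work of Varga [18] on matrices. It does not say which interior points of $\Gamma^R(\mathcal A)$ belong to $\sigma(\Omega(\mathcal A))$. The latter is the smallest eigenvalue inclusion set that depends only on the diagonal entries and the off-diagonal moduli. In particular, it lies in the Brauer-type and Brualdi-type sets of [14, 3]. For matrices it was determined by Levinger and Varga, and the corresponding nonsingularity criterion is due to Camion and Hoffman.

**Theorem 1.2** ([12, 4]). *Let $A$ be a complex square matrix. Then $z\notin\sigma(\Omega(A))$ if and only if $A-zI$ becomes strictly diagonally dominant by rows after a permutation and a positive scaling of its columns.*

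In this paper we determine $\sigma(\Omega(\mathcal A))$ for all tensors. The permutation in Theorem 1.2 is replaced by a finite signed family of dominance conditions, called a *frame*, in which each condition has its own scaling. Each frame $c$ defines a closed set $\Gamma^c(\mathcal A)$, and $\Gamma^R(\mathcal A)$ is one of these sets. The main result, Theorem 3.4, states that
$$\sigma(\Omega(\mathcal A))=\bigcap_{c}\Gamma^c(\mathcal A),\qquad \partial\sigma(\Omega(\mathcal A))=\bigcup_c\partial\Gamma^c(\mathcal A),$$
where $c$ ranges over a finite family depending only on $m$ and $n$. Each point outside the spectrum is excluded by exactly one frame. Section 4 counts eigenvalues and identifies the frames that occur. Section 5 treats tensors with symmetric moduli and shows why a single scaling is not enough in general.

Several ideas come from earlier work. Dominance of one term of a polynomial over the others is Purbhoo's lopsidedness [15], which Forsgård [7] related to discriminant amoebas. Our existence proof for frames adapts the labelling argument behind Sperner's lemma. The winding numbers in Section 4 are values of the order map of Forsberg, Passare and Tsikh [6]. The appearance of vertices there agrees with the solidity theorem for discriminant amoebas of Passare, Sadykov and Tsikh [11], and we claim no novelty for solidity. The vertices themselves were described by Sturmfels [17]; see also [8]. Related dominance certificates for tropical systems appear in [1].

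## 2. Minimal Geršgorin sets for patterns

Let $M$ be the set of $\alpha\in\mathbb Z_{\ge0}^n$ with coordinate sum $d$. Let $\Delta$ be the simplex with vertices $e_1,\ldots,e_n$. For $x\in\mathbb C^n\setminus\{0\}$, put $\hat x=(|x_1|,\ldots,|x_n|)/\|x\|_1\in\Delta$.

A *system* is an $n$-tuple $f$ of forms $f_i=\sum_{\alpha\in M}f_{i\alpha}x^\alpha$. It is *singular* if the forms have a common zero $x\neq0$. *Bounds* $(l,u)$ are numbers $0\le l_{i\alpha}\le u_{i\alpha}$ indexed by $N\times M$, and $f$ *obeys* them if $l_{i\alpha}\le|f_{i\alpha}|\le u_{i\alpha}$ for all $i,\alpha$. Given bounds, set
$$U_{i\alpha}=\Big\{x\in\Delta:\ l_{i\alpha}x^\alpha>\sum_{\beta\ne\alpha}u_{i\beta}x^\beta\Big\}.\tag{2.1}$$
These sets are open in $\Delta$, and $x^\alpha>0$ on $U_{i\alpha}$. For fixed $i$ they are pairwise disjoint. If $f$ obeys the bounds, then
$$\hat x\in U_{i\alpha}\ \Longrightarrow\ |f_i(x)-f_{i\alpha}x^\alpha|<|f_{i\alpha}x^\alpha|.\tag{2.2}$$

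We use the classical polygon inequality: the sums of complex numbers with prescribed moduli $r_1,\ldots,r_k$ fill exactly the annulus
$$\max\Big\{0,\ 2\max_jr_j-\sum_jr_j\Big\}\le|\zeta|\le\sum_jr_j.\tag{2.3}$$

**Lemma 2.1.** *All systems obeying $(l,u)$ are nonsingular if and only if the sets $U_{i\alpha}$ cover $\Delta$.*

*Proof.* If the sets cover $\Delta$, then (2.2) excludes a common zero.

Suppose $x\in\Delta$ is not covered, and fix $i$. Consider the numbers $\frac12(u_{i\alpha}\pm l_{i\alpha})x^\alpha$, $\alpha\in M$. Since $x$ lies in no $U_{i\alpha}$, none of them exceeds half of their sum. By (2.3), there are coefficients
$$f_{i\alpha}=\tfrac12(u_{i\alpha}+l_{i\alpha})\zeta_\alpha+\tfrac12(u_{i\alpha}-l_{i\alpha})\zeta'_\alpha,\qquad|\zeta_\alpha|=|\zeta'_\alpha|=1,$$
with $f_i(x)=0$. Doing this for every $i$ gives a singular system obeying the bounds. ∎

We now define the *bounds of $\mathcal A$ at $z$*. The *class* $(i,\alpha)$ consists of the entries $a_{ii_2\cdots i_m}$ with $x_{i_2}\cdots x_{i_m}=x^\alpha$. For $\alpha\ne de_i$, let $l_{i\alpha}$ and $u_{i\alpha}$ be the inner and outer radii in (2.3) for the moduli of the entries in this class. For $\alpha=de_i$, let $l_{i\alpha}=u_{i\alpha}=|z-a_i|$.

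**Lemma 2.2.** *We have $z\notin\sigma(\Omega(\mathcal A))$ if and only if the sets $U_{i\alpha}$ for the bounds of $\mathcal A$ at $z$ cover $\Delta$.*

*Proof.* As $\mathcal Q$ ranges over $\Omega(\mathcal A)$, (2.3) shows that $\mathcal Qx^d-zx^{[d]}$ ranges over all systems that obey these bounds and have $f_{i,de_i}=a_i-z$ for all $i$. Every system obeying the bounds can be brought to this form by multiplying each $f_i$ by a constant of modulus one. Now apply Lemma 2.1. ∎

**Definition 2.3.** A *pattern* is a tuple $\pi=(\pi_1,\ldots,\pi_n)\in M^n$, also viewed as the matrix with rows $\pi_i$. It is *dominant* for given bounds if $\bigcap_iU_{i\pi_i}\ne\emptyset$. By openness, this intersection then contains a positive vector. The *minimal Geršgorin set of $\mathcal A$ for $\pi$* is
$$\Gamma_\pi(\mathcal A)=\bigcap_{x>0}\bigcup_{i\in N}\Big\{z:\ l_{i\pi_i}x^{\pi_i}\le\sum_{\beta\ne\pi_i}u_{i\beta}x^\beta\Big\},$$
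where $(l,u)$ are the bounds of $\mathcal A$ at $z$.

Thus $\Gamma_\pi(\mathcal A)$ is the closed, possibly unbounded, set of $z$ at which $\pi$ is not dominant. For a permutation $\phi$ of $N$, put $\pi^\phi=(de_{\phi(1)},\ldots,de_{\phi(n)})$. Then $\Gamma_{\pi^{\rm id}}(\mathcal A)=\Gamma^R(\mathcal A)$.

If $l_{i\alpha}>0$ and $x_j=e^{w_j}$, the inequality in (2.1) reads
$$\sum_{\beta\ne\alpha}\frac{u_{i\beta}}{l_{i\alpha}}e^{\langle\beta-\alpha,w\rangle}<1.\tag{2.4}$$
Dominance of a pattern is therefore a convex feasibility problem in $w$.

## 3. Spectrum of $\Omega(\mathcal A)$ and its boundary

Call a family of vectors in $M$ *full* if each of the $n$ coordinates is positive in at least one of them.

**Definition 3.1.** A *frame* is a function $c:M^n\to\mathbb Z$ with the following properties.

- **(F1)** $c(\pi)=0$ if $\pi$ is not full.
- **(F2)** $\sum_{\pi_i\in M}c(\pi)=0$ for each $i\in N$ and each fixed full family $(\pi_k)_{k\ne i}$.
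- **(F3)** $\sum_\pi c(\pi)\det\pi=d^n$.

A frame is *dominant* for given bounds if every pattern with $c(\pi)\ne0$ is dominant. Let $\mathcal F(m,n)$ be the set of frames that are dominant for at least one choice of bounds. Put
$$\Gamma^c(\mathcal A)=\bigcup_{c(\pi)\ne0}\Gamma_\pi(\mathcal A).$$

For example, let $c_\phi$ equal $\operatorname{sgn}\phi$ at $\pi^\phi$ and $0$ elsewhere. Then $c_\phi\in\mathcal F(m,n)$, and $\Gamma^{c_{\rm id}}(\mathcal A)=\Gamma^R(\mathcal A)$.

The definition has a topological meaning. Let $X$ be the simplicial complex on $N\times M$ whose simplices are the sets of vertices $(i,\alpha)$ with distinct $i$. Its $(n-1)$-simplices are the patterns, oriented by the order of $N$. Let $X'$ be the subcomplex of simplices whose vectors $\alpha$ do not form a full family. For a subcomplex $L$, put $L'=L\cap X'$.

The sums in (F2) are, up to sign, the coefficients of $\partial c$ outside $X'$, and $X$ has no $n$-simplices. Hence $H_{n-1}(L,L')$ is exactly the group of integer functions that satisfy (F1) and (F2) and are supported on the patterns in $L$.

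Let $p:(X,X')\to(\Delta,\partial\Delta)$ be the map that is affine on simplices and sends $(i,\alpha)$ to $\alpha/d$. Orient $\Delta$ by $e_1,\ldots,e_n$, and define $\deg c$ by $p_*c=(\deg c)[\Delta]$. The signed volume of $p(\pi)$ is $d^{-n}\det\pi$ times the volume of $\Delta$. Integrating the volume form gives
$$\deg c=d^{-n}\sum_\pi c(\pi)\det\pi .$$
So frames are precisely the relative cycles of degree one.

**Proposition 3.2.** *If some frame is dominant for $(l,u)$, then the sets $U_{i\alpha}$ cover $\Delta$.*

*Proof.* Let $c$ be a dominant frame, and let $L$ be the subcomplex generated by its support. Note that $l_{i\alpha}>0$ at every vertex of $L$. Suppose that $y\in\Delta$ is not covered, and let $S$ be the support of $y$.

To each vertex $(i,\alpha)$ of $L$ we attach a nonnegative vector $b_{i\alpha}$ that is supported in $S$ and has coordinate sum $d$. If $y^\alpha=0$, take $b_{i\alpha}=d\,y$. If $y^\alpha>0$, then $y\notin U_{i\alpha}$ gives
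$$s_{i\alpha}:=\sum_{\beta\ne\alpha}u_{i\beta}y^\beta\ge l_{i\alpha}y^\alpha>0,$$
and we take
$$b_{i\alpha}=s_{i\alpha}^{-1}\sum_{\beta\ne\alpha}u_{i\beta}y^\beta\,\beta .$$
Let $V\subset\mathbb R^n$ be the hyperplane of vectors with coordinate sum zero. Let $g:L\to V$ be affine on simplices, with $g(i,\alpha)=\alpha-b_{i\alpha}$.

We claim that $g$ has no zero. Take $\pi$ with $c(\pi)\ne0$ and a positive vector $x\in\bigcap_iU_{i\pi_i}$. Put $w_j=\log(x_j/y_j)$ for $j\in S$, and $w_j=\omega$ for $j\notin S$, where $\omega$ is large. Fix $i$ and write $\alpha=\pi_i$.

If $y^\alpha=0$, then $\alpha$ has a positive coordinate outside $S$. Hence $\langle\alpha-b_{i\alpha},w\rangle>0$ for large $\omega$.

If $y^\alpha>0$, discard from (2.1) the terms not supported in $S$ and use the convexity of the exponential. This gives
$$l_{i\alpha}y^\alpha e^{\langle\alpha,w\rangle}=l_{i\alpha}x^\alpha>\sum_{\beta\ne\alpha}u_{i\beta}y^\beta e^{\langle\beta,w\rangle}\ge s_{i\alpha}e^{\langle b_{i\alpha},w\rangle}\ge l_{i\alpha}y^\alpha e^{\langle b_{i\alpha},w\rangle}.$$
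Again $\langle\alpha-b_{i\alpha},w\rangle>0$. So $\langle g,w\rangle>0$ on the whole simplex $\pi$, which proves the claim. Consequently $g_*c=0$ in $H_{n-1}(V,V\setminus\{0\})$.

Now let $q=p-\frac1n(1,\ldots,1)$. Since $\deg c\ne0$, we have $q_*c\ne0$ in the same group. For each simplex of $L'$ there is a $j$ with $\alpha_j=0$ at all its vertices. On that simplex $g_j\le0$ and $q_j=-1/n$. Therefore $(1-t)g+tq$ has no zero on $L'$ for $0\le t\le1$. Thus $g$ and $q$ are homotopic as maps $(L,L')\to(V,V\setminus\{0\})$, a contradiction. ∎

For the converse we use the nerve theorem [2, Section 10]. Consider a finite cover of a compact polyhedron, either by open sets or by subcomplexes. If all nonempty intersections of its members are contractible, then the polyhedron is homotopy equivalent to the nerve of the cover.

**Proposition 3.3.** *If the sets $U_{i\alpha}$ cover $\Delta$, then exactly one frame is dominant for $(l,u)$.*

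*Proof.* Let $K$ be the nerve of the cover. It is a subcomplex of $X$, and its $(n-1)$-simplices are the dominant patterns. For nonempty $J\subseteq N$, let $\Delta_J$ be the face spanned by the $e_j$, $j\in J$. Let $K_J$ consist of the simplices of $K$ whose vectors $\alpha$ are all supported in $J$.

*Existence.* Triangulate $\Delta$ so finely that the closed star of each vertex lies in some $U_{i\alpha}$, and label the vertex by one such pair $(i,\alpha)$. The labelling defines a simplicial map $\Lambda:\Delta\to K$. Since $x^\alpha>0$ on $U_{i\alpha}$, we have $\Lambda(\Delta_J)\subseteq K_J$. Hence $p\circ\Lambda$ maps every face of $\Delta$ into itself, and is linearly homotopic to the identity of $(\Delta,\partial\Delta)$. So $c=\Lambda_*[\Delta]\in H_{n-1}(K,K')$ has degree one and is a dominant frame.

Explicitly, for full $\pi$,
$$c(\pi)=\sum_{\tau\text{ labelled by }\pi}\epsilon(\tau).\tag{3.1}$$
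Here $\tau$ runs over the $(n-1)$-simplices of the triangulation, and $\epsilon(\tau)=\pm1$ is the orientation of $\tau$ when its vertices are ordered by the first entries of their labels.

*Uniqueness.* We first show that $K_J$ is the nerve of the cover of $\Delta_J$ by the sets $U_{i\alpha}\cap\Delta_J$. This nerve is contained in $K_J$, because $x^\alpha>0$ on $U_{i\alpha}$. Conversely, take a simplex of $K_J$ and a point common to its sets $U_{i\alpha}$. Set the coordinates outside $J$ to zero. This leaves the relevant left sides of (2.1) unchanged and does not increase the right sides. After rescaling, we have a common point in $\Delta_J$.

A nonempty intersection of sets $U_{i\alpha}\cap\Delta_J$ is open in the manifold with boundary $\Delta_J$. It is therefore homotopy equivalent to its part in the relative interior of $\Delta_J$. By (2.4), this part is convex in logarithmic coordinates, and so it is contractible. The nerve theorem now shows that every $K_J$ is contractible, including $K=K_N$.

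The complex $K'$ is the union of the $n$ subcomplexes $K_{N\setminus\{j\}}$. Any nonempty proper subfamily of these intersects in some $K_J$, while all $n$ have empty intersection. By the nerve theorem, $K'\simeq S^{n-2}$. Hence
$$H_{n-1}(K,K')\cong\tilde H_{n-2}(K')\cong\mathbb Z.$$
The homomorphism $\deg$ from this group to $\mathbb Z$ is onto by the first part, so it is injective. Thus only one element has degree one. ∎

We can now state the main theorem.

**Theorem 3.4.** *The set $\mathcal F(m,n)$ is finite, and for every $\mathcal A\in\mathbb C^{[m,n]}$,*
$$\sigma(\Omega(\mathcal A))=\bigcap_{c\in\mathcal F(m,n)}\Gamma^c(\mathcal A)=\bigcap_{c\in\mathcal F(m,n)}\ \bigcup_{c(\pi)\ne0}\Gamma_\pi(\mathcal A).\tag{3.2}$$
*Each $z\notin\sigma(\Omega(\mathcal A))$ lies outside exactly one of the sets $\Gamma^c(\mathcal A)$. Moreover,*
$$\partial\sigma(\Omega(\mathcal A))=\bigcup_{c\in\mathcal F(m,n)}\partial\Gamma^c(\mathcal A).\tag{3.3}$$

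*Proof.* Two members of $\mathcal F(m,n)$ with the same support are dominant for the same bounds. By Propositions 3.2 and 3.3 they are equal, so $\mathcal F(m,n)$ is finite.

We have $z\notin\Gamma^c(\mathcal A)$ exactly when $c$ is dominant for the bounds of $\mathcal A$ at $z$. Lemma 2.2 and the two propositions therefore give (3.2) and the uniqueness statement.

The complements of the sets $\Gamma^c(\mathcal A)$ are thus finitely many disjoint open sets with union $\mathbb C\setminus\sigma(\Omega(\mathcal A))$. The boundary of such a union is the union of the boundaries, which proves (3.3). ∎

**Remark 3.5.** The theorem gives $\partial\Gamma^c(\mathcal A)\subseteq\sigma(\Omega(\mathcal A))\subseteq\Gamma^c(\mathcal A)$ for every $c\in\mathcal F(m,n)$. Theorem 1.1 contains the case $c=c_{\rm id}$, and (3.3) identifies all the internal boundaries mentioned in [13].

The equality for $\hat\Omega(\mathcal A)$ follows from the same argument. One replaces $l_{i\alpha}$ by $0$ for $\alpha\ne de_i$, after which only $\pi^{\rm id}$ can be dominant.

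**Remark 3.6.** To test a point $z$, one need not know $\mathcal F(m,n)$. One finds the dominant patterns from the convex problems (2.4), and then solves the linear equations (F1)–(F3) on these patterns. They have an integer solution exactly when $z\notin\sigma(\Omega(\mathcal A))$.

## 4. Number of eigenvalues and classification of frames

Let $\operatorname{Res}$ be the resultant of $n$ forms of degree $d$. It is a polynomial in the coefficients $f_{i\alpha}$ and vanishes exactly on the singular systems. Eigenvalues of $\mathcal Q$ are counted with their multiplicities as roots of $\operatorname{Res}(\mathcal Qx^d-zx^{[d]})$, which has degree $nd^{n-1}$ in $z$ [16, 9].

We use the Poisson formula [5, Chapter 3, §3]. Suppose that the forms $f_k$, $k\ne i$, have finitely many common projective zeros, with representatives $\xi$ and intersection multiplicities $\mu(\xi)$. Then, as a function of $f_i$,
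$$\operatorname{Res}(f)=\kappa\prod_\xi f_i(\xi)^{\mu(\xi)},\qquad\kappa\ne0.\tag{4.1}$$

For a frame $c$, define
$$\nu_c(i,\alpha)=\frac1d\sum_{\pi:\ \pi_i=\alpha}c(\pi)\det\pi .$$

**Lemma 4.1.** *Let the frame $c$ be dominant for $(l,u)$, and let $f$ obey $(l,u)$. Let the coefficient $f_{i\alpha}$ turn once counterclockwise about the origin, with its modulus and all other coefficients fixed. Then $\operatorname{Res}(f)$ winds $\nu_c(i,\alpha)$ times about the origin.*

*Proof.* The system is nonsingular throughout. The common projective zeros of the $f_k$, $k\ne i$, avoid the hypersurface $f_i=0$, so they are finite in number. By (2.2) and Proposition 3.2, each such zero $\xi$ has $\hat\xi\in U_{i\beta}$ for exactly one $\beta$. The factor $f_i(\xi)$ winds once if $\beta=\alpha$, and zero times otherwise. By (4.1), the required winding number is
$$\nu=\sum_{\hat\xi\in U_{i\alpha}}\mu(\xi).$$

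Let $W=\{x\in\mathbb C^n\setminus\{0\}:\hat x\in U_{i\alpha}\}$. The line through $\xi$ contains $d$ solutions of $f(x)=e_i$, each of multiplicity $\mu(\xi)$. The local degree of a holomorphic map at an isolated solution equals its multiplicity. Hence $d\nu$ is the Brouwer degree $\deg(f,W,e_i)$. We compute it by a homotopy.

Take the triangulation and the map $\Lambda$ from the proof of Proposition 3.3. By uniqueness, (3.1) holds for $c$. Let $\lambda_{k\beta}$ be the barycentric coordinate of $\Lambda$ at the vertex $(k,\beta)$; it vanishes outside $U_{k\beta}$. Define a continuous map $h$ by $h(0)=0$ and
$$h_k(x)=\|x\|_1^d\sum_{\beta:\ \lambda_{k\beta}(\hat x)>0}\lambda_{k\beta}(\hat x)\,\frac{f_{k\beta}x^\beta}{|f_{k\beta}x^\beta|}.$$
Each of these sums has at most one term.

Put $F_t=(1-t)f+th$ for $0\le t\le1$. If $\lambda_{k\beta}(\hat x)>0$, then by (2.2) both $f_k(x)$ and $h_k(x)$ make an acute angle with $f_{k\beta}x^\beta$. The $k$th component of $F_t(x)$ is then nonzero. This has two consequences.

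- $F_t$ vanishes only at $0$. As it is positively homogeneous of degree $d$, there is a $\delta>0$ with $\|F_t(x)\|\ge\delta\|x\|^d$ for all $t$ and $x$.
- If $F_t(x)=e_i$, then $\lambda_{k\beta}(\hat x)=0$ for all $k\ne i$ and all $\beta$. So $\hat x$ lies in one of the disjoint open sets $U_{i\beta}$, and $x\notin\partial W$.

It follows that $d\nu=\deg(h,W,\eta)$ for every $\eta$ close enough to $e_i$. Choose such an $\eta$ with nonzero coordinates and generic arguments.

If $h(x)=\eta$, then $\hat x$ is interior to an $(n-1)$-simplex $\tau$ labelled by some pattern $\pi$. Moreover, $x\in W$ exactly when $\pi_i=\alpha$. Over the interior of $\tau$, in polar coordinates, $h$ is the product of two maps. The map on moduli is
$$r\mapsto\|r\|_1^d\,\big(\lambda_{k\pi_k}(\hat r)\big)_{k\in N}.$$
It is a diffeomorphism from the open cone over $\tau$ onto the open positive orthant, with orientation sign $\epsilon(\tau)$. The map on arguments is the torus map $\theta\mapsto\pi\theta+\text{const}$. It has degree $\det\pi$, and it misses a generic point if $\det\pi=0$.

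Thus $\tau$ contributes $\epsilon(\tau)\det\pi$ when $\pi_i=\alpha$. Patterns that are not full have determinant zero. Summing and using (3.1) gives $d\nu=d\nu_c(i,\alpha)$. ∎

**Theorem 4.2.** *Let $\gamma$ be a Jordan curve that avoids $\sigma(\Omega(\mathcal A))$ and the diagonal entries of $\mathcal A$. Then $\gamma$ is disjoint from $\Gamma^c(\mathcal A)$ for a unique $c\in\mathcal F(m,n)$. Every $\mathcal Q\in\Omega(\mathcal A)$ has exactly*
$$\sum_{i:\ a_i\text{ inside }\gamma}\nu_c(i,de_i)$$
*eigenvalues inside $\gamma$, counted with algebraic multiplicity.*

*Proof.* The first assertion follows from Theorem 3.4, since $\gamma$ is connected.

For $t\in\mathbb R^n$, replace the diagonal bounds of $\mathcal A$ by $l_{i,de_i}=u_{i,de_i}=e^{t_i}$. Let $T$ be the set of $t$ for which $c$ is then dominant. For each pattern in the support of $c$, the inequalities (2.4) are jointly convex in $(t,w)$. So $T$ is an intersection of projections of convex sets, and is convex. It contains $(\log|z-a_i|)_{i\in N}$ for all $z\in\gamma$.

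Consider the loop of systems $\mathcal Qx^d-zx^{[d]}$ as $z$ runs counterclockwise along $\gamma$. Contract the logarithms of the moduli of its diagonal coefficients linearly to a point of $T$, leaving their arguments unchanged. All systems in this homotopy are nonsingular, by Proposition 3.2 and Lemma 2.1.

The resulting loop lies in a torus. Its $i$th diagonal coefficient has winding number $1$ if $a_i$ is inside $\gamma$, and $0$ otherwise. Lemma 4.1 and the argument principle give the count. ∎

Since $\nu_{c_{\rm id}}(i,de_i)=d^{n-1}$, the case $c=c_{\rm id}$ recovers Qi's count [16] for separated Geršgorin discs. The other frames give counts for curves inside $\Gamma^R(\mathcal A)$.

**Theorem 4.3.** *The map $c\mapsto\nu_c$ is a bijection from $\mathcal F(m,n)$ onto the vertex set of the Newton polytope of $\operatorname{Res}$. For each $c\in\mathcal F(m,n)$ there is a tensor for which (3.2) fails if $c$ is omitted.*

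*Proof.* Let $D_c$ be the set of $\rho\in\mathbb R^{N\times M}$ for which $c$ is dominant for the bounds $l_{i\alpha}=u_{i\alpha}=e^{\rho_{i\alpha}}$. The sets $D_c$ are open and pairwise disjoint. They are also nonempty. Indeed, a frame dominant for $(l,u)$ is dominant for $(u,u)$, and stays so when the zero entries of $u$ are slightly increased.

If $\rho\in D_c$ and $s\ge1$, then $s\rho\in D_c$. To see this, replace $w$ by $sw$ in (2.4). Each term, being less than $1$, is replaced by its $s$th power.

For a vertex $v$ of the Newton polytope, let $E_v$ be the set of $\rho$ such that, when $|f_{i\alpha}|=e^{\rho_{i\alpha}}$, the term of $\operatorname{Res}$ with exponent $v$ has modulus larger than the sum of the moduli of the other terms. This set is convex. It contains all large multiples of any $\rho$ for which $\langle\rho,\cdot\rangle$ attains its maximum on the polytope only at $v$.

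For $\rho\in E_v$, no system with moduli $e^{\rho_{i\alpha}}$ is singular. By Lemma 2.1 and Proposition 3.3, the sets $D_c$ cover $E_v$. By connectedness, $E_v\subseteq D_{c(v)}$ for a single frame $c(v)$. On $E_v$ the resultant has the same winding numbers as its dominant term, so Lemma 4.1 gives $\nu_{c(v)}=v$.

Conversely, let $c\in\mathcal F(m,n)$. The open set $D_c$ contains a $\rho$ for which $\langle\rho,\cdot\rangle$ is maximized at a single vertex $v$. Then $s\rho\in D_c\cap E_v$ for large $s$, so $c=c(v)$. This proves the bijection.

Finally, take $\rho\in D_c$, and let $\mathcal A$ have exactly one nonzero entry in each class $(i,\alpha)$, equal to $e^{\rho_{i\alpha}}$. Then $c$ is the only frame that excludes $z=0$. ∎

For $m=2$ the resultant is the determinant, and its vertices are the $n!$ permutation matrices. In that case (3.2) is exactly Theorem 1.2.

## 5. Symmetric tensors and examples

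Under symmetry, the formula (3.2) simplifies considerably.

**Theorem 5.1.** *Let $\mathcal A\in\mathbb C^{[m,n]}$.*

(i) *If $|a_{ii_2\cdots i_m}|$ is invariant under permutations of $i_2,\ldots,i_m$, then*
$$\sigma(\Omega(\mathcal A))=\bigcap_{\phi\in S_n}\Gamma_{\pi^\phi}(\mathcal A).$$

(ii) *If $m\ge3$ and $|a_{i_1\cdots i_m}|$ is invariant under all permutations of the indices, then*
$$\sigma(\Omega(\mathcal A))=\Gamma^R(\mathcal A).$$

*Proof.* (i) If $\alpha$ has at least two nonzero coordinates, the class $(i,\alpha)$ has at least two entries, all of equal modulus. Hence $l_{i\alpha}=0$. Every full dominant pattern is therefore some $\pi^\phi$.

If $z\notin\sigma(\Omega(\mathcal A))$, the support of the dominant frame is nonempty, so it contains such a pattern. Conversely, if $\pi^\phi$ is dominant at $z$, then so is the frame $c_\phi$, and Theorem 3.4 applies.

(ii) By (i), it suffices to show that $\pi^\phi$ is never dominant when $\phi\ne{\rm id}$. Suppose it is, and let $x>0$ satisfy its $n$ inequalities. For each $i$ moved by $\phi$, put
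$$s_i=|a_{i\phi(i)\cdots\phi(i)}|\,x_ix_{\phi(i)}^d>0.$$
Choose $i$ with $s_i$ largest, and let $j=\phi(i)$. Then $j$ is also moved by $\phi$.

Put $\beta=e_i+(d-1)e_j$. Since $d\ge2$, we have $\beta\ne de_{\phi(j)}$. The class $(j,\beta)$ has $d$ entries, each of modulus $|a_{ij\cdots j}|$ by symmetry. Multiplying the inequality for row $j$ by $x_j$ gives
$$s_j>x_j\,u_{j\beta}x^\beta=d\,|a_{ij\cdots j}|\,x_ix_j^d=d\,s_i .$$
This contradicts the choice of $i$. ∎

Part (ii) is false for matrices. For $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, the set $\sigma(\Omega(A))$ is the unit circle, while $\Gamma^R(A)$ is the closed unit disc. The next example shows that part (i) is false for general tensors.

**Example 5.2.** Let $\mathcal A\in\mathbb C^{[3,2]}$ have $a_{122}=a_{211}=1$, $a_{212}=2$, and all other entries zero. The two forms are
$$x_2^2-zx_1^2,\qquad x_1^2+2x_1x_2-zx_2^2.$$
Put $r=|z|$. For $r>0$, the only point of $\Delta$ outside all the sets $U_{1\alpha}$ has $x_1/x_2=r^{-1/2}$. At this point the moduli of the terms of the second form are proportional to $1$, $2\sqrt r$ and $r^2$. The value $z=0$ is excluded by the transposition. Lemma 2.2 therefore gives
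$$\sigma(\Omega(\mathcal A))=\{z:|r^2-1|\le2\sqrt r\le r^2+1\}=\{r_1\le|z|\le r_2\}\cup\{1\le|z|\le r_3\},$$
with $r_1\approx0.225$, $r_2\approx0.296$ and $r_3\approx1.947$.

Moving $x$ slightly away from that point shows which patterns are dominant. The identity frame excludes $|z|>r_3$, and the frame of the transposition excludes $|z|<r_1$. The gap $r_2<|z|<1$ is excluded by the frame $c$ whose nonzero values are
$$c\begin{pmatrix}2&0\\1&1\end{pmatrix}=1,\qquad c\begin{pmatrix}0&2\\1&1\end{pmatrix}=-1.$$

By uniqueness, $\Gamma^R(\mathcal A)$ is the disc $|z|\le r_3$, and the intersection over permutations is the whole annulus $r_1\le|z|\le r_3$. Both are strictly larger than $\sigma(\Omega(\mathcal A))$.

We have $\nu_c(1,2e_1)=1$ and $\nu_c(2,2e_2)=0$. By Theorem 4.2, every $\mathcal Q\in\Omega(\mathcal A)$ has one eigenvalue in the inner annulus and three in the outer one.

Formula (3.2) may involve many patterns. The last result shows that, unless P = NP, it cannot be replaced by a polynomial-time test.

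**Proposition 5.3.** *For tensors of order three with nonnegative integer entries, and with the dimension part of the input, deciding whether $0\in\sigma(\Omega(\mathcal A))$ is NP-hard.*

*Proof.* We reduce from the NP-complete problem PARTITION [10]. Given integers $0\le s_1,\ldots,s_k<2^B$ with $B\ge1$, it asks for signs $\varepsilon_j=\pm1$ with $\sum_j\varepsilon_js_j=0$. After padding with zeros, $k$ is a power of two. Put $R=2^{B+1}k\ge4$.

We specify one quadratic form for each variable, and represent each of its terms by a single tensor entry. By Lemma 2.2, $0\in\sigma(\Omega(\mathcal A))$ exactly when there is a nonzero $x\ge0$ at which no term of any form exceeds the sum of the other terms of that form. In particular, the two terms of a binomial must be equal.

Start with variables $x_0,\ldots,x_k$, and give $x_j$ the form $x_j^2+Rx_jx_0+x_0^2$ for $1\le j\le k$. Each auxiliary variable $y$ will have a form $y^2+y'y''$, where $y'$ and $y''$ are earlier variables. This forces $y=\sqrt{y'y''}$. If $x_0=0$, all variables vanish, so we may take $x_0=1$.

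For each $j$, start from $x_0$ and take $B$ successive geometric means, with $x_j$ or with $x_0$ according to the binary digits of $s_j$, lowest digit first. This produces $x_j^{s_j/2^B}$. A balanced binary tree of geometric means then produces
$$y_*=\prod_jx_j^{s_j/(2^Bk)}.$$
Give $x_0$ the form $x_0^2+y_*^2$. The tensor has polynomial size, and the conditions become
$$x_j>0,\qquad|x_j-x_j^{-1}|\le R\le x_j+x_j^{-1}\quad(1\le j\le k),\qquad\sum_js_j\log x_j=0.$$

A partition gives the solution $x_j=R^{\varepsilon_j}$. Conversely, given a solution, choose $\varepsilon_j$ so that $x_j^{\varepsilon_j}\ge1$. Then $|x_j^{\varepsilon_j}-R|\le1$, and so $|\log x_j-\varepsilon_j\log R|\le2/R$. Hence
$$\Big|\sum_j\varepsilon_js_j\Big|\log R\le\frac2R\sum_js_j<1<\log R.$$
The integer $\sum_j\varepsilon_js_j$ is therefore zero. ∎

## 6. Conclusions

For every complex tensor with $m,n\ge2$, the inclusions $\partial\Gamma^R(\mathcal A)\subseteq\sigma(\Omega(\mathcal A))\subseteq\Gamma^R(\mathcal A)$ have been sharpened to the finite identities (3.2) and (3.3). Each excluded point has a unique frame. The frames correspond to the vertices of the Newton polytope of the resultant, and they determine the eigenvalue counts in Theorem 4.2. When $m\ge3$ and the moduli are symmetric, $\sigma(\Omega(\mathcal A))$ equals $\Gamma^R(\mathcal A)$.

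Our arguments vary the arguments of the entries in different rows independently. They do not determine the spectrum of the smaller set formed by the symmetric members of $\Omega(\mathcal A)$.
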